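# The role of memory in collusion between myopic Q-learning firms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a memory can add to the collusion that Waltman and Kaymak (2008) found among Q-learning firms in a Cournot market. Firms are myopic and choose by a logit rule. If they all have the same finite memory, their long-run frequencies of play are exactly those of firms without a memory. Our other results concern two production levels and vanishing experimentation. In a duopoly whose learning rate exceeds an explicit threshold, we prove a lower bound on the frequency of Nash play that holds for all finite memories. In particular, for learning rates above 2/3, full collusion occurs at most half of the time. Above the same explicit threshold, a firm with a one-period memory and a firm without a memory play the Nash equilibrium, even where each would collude with a firm of its own type. Finally, we construct firm-specific memories under which $n$ firms collude fully whenever the learning rate is below $(n-1)^2/(n+1)$.

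*JEL classification:* C73; D43; D83

*Keywords:* Collusion; Cournot oligopoly; Memory; Q-learning

## 1. Introduction

This paper studies what happens to collusion between Q-learning firms when the firms remember past play. Waltman and Kaymak (2008) proved that two firms without a memory can learn to collude. In their theorem, each firm chooses between its Nash quantity and one lower quantity. The lower quantity must be strictly above the firm's share of the monopoly output, so full collusion is excluded.

They also simulated a less familiar type of firm, which has a memory but attaches no value to future profit. These myopic firms behaved much like firms without a memory. It is therefore natural to ask whether the theorem extends to them, and whether a suitable memory would let them collude fully.

We find that the answer depends on whether the firms remember the same things. A finite memory that is common to all firms has no effect on the long-run frequencies of play (Theorem 1). This is an exact statement for every finite game.

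Memories that differ between firms can change the outcome completely. We show this with two production levels, in the limit of vanishing experimentation. For duopolists whose learning rate exceeds an explicit threshold, no finite memories remove the restriction on the lower quantity (Theorem 2). For the same firms, giving a one-period memory to only one of them destroys collusion (Theorem 3). On the other hand, specially constructed memories produce full collusion between two firms at every learning rate below 1/3, and among three or more firms at every learning rate below one (Theorem 4).

Section 2 reviews earlier work. Sections 3 and 4 define the learning process and the market. Section 5 states and explains the results, and Section 6 concludes. The proofs are in the appendices.

## 2. Related research

Most analytical work on collusion between Q-learners concerns agents without a memory. Waltman and Kaymak (2007, 2008) give conditions for cooperation under logit choice. Dolgopolov (2024) characterizes the stochastically stable outcomes of the prisoner's dilemma in terms of the payoffs and the learning rate. Xu and Zhao (2026) show that uniform experimentation selects the Nash equilibrium in a class of Bertrand games, and Banchio and Mantegazza (2022) explain collusion through a continuous-time approximation. Our first theorem carries results on long-run frequencies for myopic logit learners over to every common finite memory.

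Work on agents with a memory has concentrated on patient agents and on punishment, following the simulations of Calvano et al. (2020). The closest analytical result is that of Liu et al. (2026). For a common one-period memory, a positive discount factor, and uniform experimentation, they give conditions under which cooperation has positive limiting frequency. Wang and Wu (2026) obtain nearly full collusion with public recall, but for patient firms that test hypotheses about their competitors. Our firms have a discount factor of zero, and their memories need not be common.

Differences between agents' state spaces have been studied by simulation. Sandholm and Crites (1996) vary the length of the history that Q-learners observe in a prisoner's dilemma. Xu et al. (2026) let pricing algorithms segment consumers in different ways. We know of no earlier bound on collusion between Q-learners that holds uniformly over memories, and of no earlier proof that unequal recall destroys it.

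Some of our tools are familiar. The coupling in Appendix A is of the kind used for distance-diminishing learning models (Norman, 1968), and attaching a stack of future moves to each state is a standard device (e.g., Wilson, 1996). The balance equation in Appendix C is a quantitative form of the observation that a disappointing action is seldom tried again (Denrell and March, 2001). The construction in Appendix D obtains reliability from redundancy, an idea that goes back to von Neumann (1956).

## 3. Q-learning with a memory

There are $n$ firms, each with finitely many actions. In period $t=0,1,\ldots$ they play an action profile $a_t$, and firm $i$ earns $\pi_i(a_t)$.

A *finite memory* for firm $i$ is a finite set of states together with a function that assigns a state $s_{i,t}$ to each history $(a_0,\ldots,a_{t-1})$. The function is arbitrary. The memory is *common* if all firms use the same function. A firm has *$m$-period recall* if its state consists of the last $m$ profiles, with an arbitrary convention for the first $m$ periods. A firm with $m=0$ has no memory.

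For each state $s$, firm $i$ keeps a *table* of values $Q_i(s,\cdot)$. In state $s$ it plays action $a$ with probability

$$\frac{\exp(Q_i(s,a)/\beta)}{\sum_{a'}\exp(Q_i(s,a')/\beta)}, \tag{1}$$

where $\beta>0$ is the experimentation tendency. Given the history, the firms choose independently. The firms are myopic, so the update is

$$Q_i(s_{i,t},a_{i,t})\leftarrow(1-\alpha)\,Q_i(s_{i,t},a_{i,t})+\alpha\,\pi_i(a_t), \tag{2}$$

where $0<\alpha\le1$ is the learning rate. All other values stay the same.

We write $\overline f(E)$ and $\underline f(E)$ for the upper and lower limits, as the horizon grows, of the proportion of periods in which $E$ occurs. These limits are taken with $\beta$ fixed. Only afterwards do we let $\beta$ tend to zero.

## 4. Cournot oligopoly model

We use the market of Waltman and Kaymak (2008). The price is $\max(u-v\sum_iq_i,0)$ with $v>0$, and marginal cost is $w$ with $0\le w<u$. A firm's Nash quantity and its share of the monopoly output are

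$$q_N=\frac{u-w}{(n+1)v},\qquad q_M=\frac{u-w}{2nv}.$$

In the *two-level game*, each firm produces either $q_N$ (action $N$) or $q_C=(1-\delta)q_N$ (action $C$), where $0<\delta<(n-1)/n$. Full collusion corresponds to $q_C=q_M$, that is, to $\delta=(n-1)/(2n)$.

We subtract the Nash profit $vq_N^2$ from all profits and divide by it. This only rescales $\beta$. If $k$ firms play $C$, a firm playing $C$ and a firm playing $N$ then earn, respectively,

$$c_k=(k-1)\delta-k\delta^2,\qquad d_k=k\delta. \tag{3}$$

Let $L=-c_1$ be the loss from restricting output alone, $G=c_n$ the gain when all firms restrict output, and $T=d_{n-1}$ the payoff of a sole defector. Then $L>0$ and $0<G<T$.

A table is a pair $(x,y)$, where $x$ is the value of $C$ and $y$ the value of $N$. We assume that initially $x\in[-L,G]$ and $y\in[0,T]$. By (2), this remains true.

For two firms, $CN$ means that firm 1 plays $C$ and firm 2 plays $N$, and similarly for the other profiles. In this case $G-2L=\delta(1-4\delta)$, which has the sign of $q_C-q_M$. Theorem 1 of Waltman and Kaymak (2008) states that, for two firms without a memory, the frequency of $CC$ tends to one as $\beta\to0$ if

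$$G>2L\qquad\text{and}\qquad\frac{L}{G+L}<\alpha<1. \tag{4}$$

We use this result for comparisons, but not in the proofs of our theorems.

## 5. Analytical results

We begin with firms that remember the same things.

**Theorem 1.** *Fix a finite game, $\alpha\in(0,1]$, and $\beta>0$. There is a distribution $\mu$ on action profiles with the following property. For myopic firms with any common finite memory, including no memory, and any initial values, the frequency of each profile $a$ converges almost surely to $\mu(a)$.*

The proof is in Appendix A. With a common memory, a given table of one firm always meets the same tables of the other firms. Since the firms are myopic, no value passes from one state to another. Each state therefore holds its own copy of the process without a memory, and the memory only decides which copy moves next.

Theorem 1 extends the collusion result under (4) to every common finite memory. It also fits a feature of the simulations of Waltman and Kaymak (2008). Their firms remember their own last output and their competitors' last joint output, which amounts to a common memory for $n=2$ but not for $n\ge3$. At $\alpha=0.5$, their Tables 1 and 2 report a duopoly output of 20.8 both without a memory and for myopic firms with one. For three to six firms, the memory raises output by between 1.4 and 2.2 units. The comparison is only suggestive, since $\beta$ decreases during their simulations.

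We next allow arbitrary memories in a duopoly. We assume that

$$\frac{G}{G+L}<\alpha\le1. \tag{5}$$

In the Cournot model the threshold equals $2-q_N/q_C$. The condition says that one period of restricting output alone always pushes the value of $C$ below the Nash profit.

**Theorem 2.** *Consider the two-level game with two myopic firms, and assume (5). There are $\beta_0>0$ and a function $h$ with $h(\beta)\to0$ as $\beta\to0$, both depending only on $\alpha$, $G$, and $L$, such that the following holds. For all $\beta<\beta_0$ and all finite memories, almost surely*

$$\overline f(CN\text{ or }NC)\le4e^{-L/\beta},\qquad \overline f(CC)\le\frac{\rho}{1+\rho},\qquad\text{where }\rho=(1+h(\beta))\,e^{(G-2L)/\beta}.$$

*Hence, as $\beta\to0$, we have $\underline f(NN)\ge1-o(1)$ if $q_C<q_M$, and $\underline f(NN)\ge1/2-o(1)$ if $q_C=q_M$.*

The proof is in Appendix B. It treats the tables that favor collusion as a stock. New ones are created at a rate of order at most $e^{-2L/\beta}$, essentially through simultaneous experiments. Pairing a collusive table with a non-collusive one does not help, because the first is much more likely to be spoiled than the second is to be converted. Meanwhile, collusion uses up the stock at a rate of order at least $e^{-G/\beta}$. A memory can choose which tables meet, but it cannot improve this balance.

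For $G/(G+L)<\alpha<1$, Theorem 2 and the result under (4) give an exact answer: some pair of finite memories makes the frequency of collusion tend to one if and only if $q_C>q_M$. For $q_C=q_M$, condition (5) reads $\alpha>2/3$.

Although memory cannot enlarge the collusive range of these firms, it can eliminate it.

**Theorem 3.** *Consider the two-level game with two myopic firms, and assume (5). Let firm 1 have $m_1$-period recall and firm 2 have $m_2$-period recall, where $m_1<m_2$. Then almost surely*

$$\overline f(CC)\le\frac{m_1}{m_1+1}+o(1),$$

*where $o(1)$ is deterministic and tends to zero as $\beta\to0$. If firm 1 has no memory, then $\underline f(NN)\ge1-o(1)$.*

The proof is in Appendix C. To see the idea, let firm 1 have no memory. Firm 2 has tables that it consults only just after both firms have colluded. At those moments firm 1 has been rewarded for restricting output and tends to do so again. These tables therefore learn that defection pays. They could unlearn this only in periods of Nash play, and in such periods they are almost never in use. Thus the lesson of a price war does not reach the tables that start it.

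Theorems 2 and 3 use only $L>0$ and $0<G<T$, so their bounds hold in every symmetric prisoner's dilemma that satisfies (5). Table 1 illustrates the results with the demand and cost parameters of Waltman and Kaymak (2008).

**Table 1.** Frequency of collusion as $\beta\to0$ for $u=40$, $v=1$, $w=4$, $q_N=12$, $q_C=10$, and $\alpha=0.9$

| Recall of firm 1 | Recall of firm 2 | Frequency of $CC$ | Source |
|---|---|---|---|
| 0 | 0 | 1 | Result under (4) |
| 1 | 1 | 1 | Result under (4) and Theorem 1 |
| 0 | 1 | 0 | Theorem 3 |
| 1 | 2 | At most 1/2 | Theorem 3 |

Our last result shows that the barrier to full collusion disappears if the firms learn slowly or if there are more than two of them.

**Theorem 4.** *Consider the two-level game with $n\ge2$ myopic firms, and suppose that*

$$(1-\alpha)c_n+\alpha c_{n-1}>L. \tag{6}$$

*Then there are finite memories and constants $K,\lambda>0$ such that, for all sufficiently small $\beta$, almost surely*

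$$\underline f(\text{all firms play }C)\ge1-Ke^{-\lambda/(2\beta)}.$$

*Each firm's state is the output of a finite automaton that reads the past action profiles. The automata depend neither on $\beta$ nor on the initial values. For $q_C=q_M$, condition (6) is equivalent to $\alpha<(n-1)^2/(n+1)$.*

The proof is in Appendix D. Each firm holds a reserve of collusive tables. When a table is spoiled, it is first matched with competitive tables, which teach it that $N$ earns only the Nash profit. It is then matched with collusive tables, which reward it if it tries $C$. Condition (6) ensures that these helpers withstand the many failed attempts. Retraining takes roughly $e^{L/\beta}$ periods, whereas collusion lasts roughly $e^{G/\beta}$ periods, and (6) implies $G>L$. A large reserve makes a complete breakdown too rare to matter.

These memories are designed jointly and require the firms to observe each other's outputs. They show what the learning rule permits, and are not meant as a description of actual firms. Their effect comes entirely from the way they match tables. If every firm indexed its tables by the full internal state of the automaton, the memory would be common, and by Theorem 1 it would have no long-run effect.

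## 6. Conclusions

For myopic Q-learning firms with logit choice, a finite memory affects long-run frequencies only if it differs between firms. With two production levels and vanishing experimentation, such differences can work in either direction. Fast-learning duopolists cannot use them to get past the quantity restriction of Waltman and Kaymak (2008), and they stop colluding if one firm recalls recent play and the other has no memory. Slow-learning duopolists, and three or more firms with any learning rate below one, can be given memories that make them collude fully.

Some cases remain open. For two firms with $q_C=q_M$, suitable memories make the frequency of full collusion tend to one when $\alpha<1/3$, and no finite memories do so when $\alpha>2/3$. We have not settled the interval in between. We have also not determined the effect of the particular memory simulated by Waltman and Kaymak when $n\ge3$. Finally, our arguments do not cover positive discount factors, under which values pass between states.

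## Appendix A. Proof of Theorem 1

**Proof of Theorem 1.** We use the following property, which is proved below.

**Property 1.** *For firms without a memory, the frequencies of the profiles converge almost surely to a deterministic distribution $\mu$ that does not depend on the initial values.*

For each state $s$ of the common memory, run an independent process without a memory, started from the firms' initial tables for $s$. Record its profiles in an infinite list. Now construct a play of the repeated game as follows: whenever the state is $s$, play the first unread profile in the list for $s$.

Given everything read so far, this profile has the distribution (1) determined by the part of that list already read. By (2), that part also determines the current tables for $s$. So the constructed play has the law of the process with the common memory.

By Property 1, almost surely the first $j$ entries of each list contain $\mu(a)j+o(j)$ occurrences of $a$. After $t$ periods we have read initial segments of finitely many lists, with lengths that sum to $t$. Hence $a$ has occurred $\mu(a)t+o(t)$ times. □

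**Proof of Property 1.** Consider two copies of the process, and a compact box that contains their initial values and all payoffs. Both copies remain in the box. There, each profile has probability at least some $p>0$. If the values of the copies differ by $D$ in the maximum norm, their distributions over profiles differ by at most $KD$ in total variation, for some constant $K$.

Couple the profiles maximally in each period. While the copies play the same profiles, $D$ does not increase. Let $\ell$ be the number of profiles. In any block of $\ell$ periods, with conditional probability at least $p^\ell$ both copies play all profiles in a fixed order. Every value is then updated, so $D$ is multiplied by at most $1-\alpha$.

If $\tau$ is the first period of disagreement, it follows that

$$E[D_{j\ell}\mathbf 1\{\tau\ge j\ell\}]\le(1-\alpha p^\ell)^jD_0,\qquad\text{and hence}\qquad \Pr(\tau<\infty)\le\frac{K\ell D_0}{\alpha p^\ell}.$$

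A fixed number of such blocks makes $D$ so small that the last bound is at most $1/2$. Thus, from any pair of values in the box, the probability of never disagreeing is bounded away from zero. By the strong Markov property, the copies almost surely disagree only finitely often.

The process is a Feller chain on a compact set, so it has an ergodic stationary distribution. Start one copy from this distribution. By the ergodic theorem, its frequencies converge almost surely to a deterministic limit $\mu$. The coupling gives the same limit for every other starting point. □

## Appendix B. Proof of Theorem 2

The following conventions apply here and in Appendix C. Fix $\beta$. For a bounded sequence $X_t$ determined by play up to and including period $t$, the martingale strong law shows that the time average of $X_t-E[X_t\mid a_0,\ldots,a_{t-1}]$ tends to zero almost surely. We use only finitely many such sequences. Fix a sample path on which this holds for all of them, and a sequence of horizons along which all their time averages converge.

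Write $\langle X\rangle$ for the limiting average and $f(E)=\langle\mathbf 1_E\rangle$. Inside $\langle\cdot\rangle$ we may replace a variable by its conditional expectation, and the increments of a bounded sequence average to zero. Every sequence of horizons has a subsequence of this kind, so bounds on $f$ give bounds on $\overline f$ and $\underline f$.

Let $(x_i,y_i)$ be the table that firm $i$ uses in the current period, and put

$$o_i=e^{(x_i-y_i)/\beta},\qquad\nu=\frac1{(1+o_1)(1+o_2)}.$$

The profiles $NN$, $CN$, $NC$, and $CC$ have probabilities $\nu$, $\nu o_1$, $\nu o_2$, and $\nu o_1o_2$. Define

$$g=\alpha L-(1-\alpha)G,\qquad\varepsilon=e^{-L/\beta},\qquad\theta=\frac2\alpha e^{-g/\beta}.$$

By (5), $0<g\le L$. We take $\beta\le1$ so small that $\theta\le1/4$, which also gives $\varepsilon\le1/8$.

A table is *low* if $x\le-g$ and *high* otherwise. It is *hit* when it plays $C$ against $N$. A hit always leaves a table low, and only $CC$ can make a low table high. A low table has $o_i\le\theta$, and every table has $o_i\le e^{G/\beta}$. Finally, let

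$$U=\Big\langle\nu\sum_{i\text{ high}}o_i\Big\rangle,\qquad V=\Big\langle\nu\sum_{i\text{ low}}o_i^2\Big\rangle,$$

where the sums refer to the two tables in use.

**Proof of Theorem 2.** The proof rests on one inequality.

**Property 2.** *For $1<\kappa\le2$, we have $(1-2\theta)U+(\kappa-1)V\le2\kappa\varepsilon^2f(NN)$.*

Taking $\kappa=2$ gives $U\le8\varepsilon^2$ and $V\le4\varepsilon^2$. By the Cauchy–Schwarz inequality,

$$f(CN)+f(NC)=\langle\nu(o_1+o_2)\rangle\le U+\sqrt{2V}\le4\varepsilon. \tag{B.1}$$

Next we bound $o_1o_2$. If both tables are low, it is at most $(o_1^2+o_2^2)/2$. If both are high, it is at most $e^{G/\beta}(o_1+o_2)/2$. If only the table of firm $i$ is high, it is at most $\theta o_i\le e^{G/\beta}o_i/2$. Therefore

$$f(CC)\le\frac{e^{G/\beta}U+V}2\le\kappa\left(\frac1{1-2\theta}+\frac{e^{-G/\beta}}{\kappa-1}\right)e^{(G-2L)/\beta}f(NN).$$

Take $\kappa=1+\beta$, and let $1+h(\beta)$ be the factor in front of $e^{(G-2L)/\beta}$. Then $h(\beta)\to0$. Since $f(NN)\le1-f(CC)$, the theorem follows. □

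**Proof of Property 2.** Give each high table weight one. Give a low table the weight

$$\psi(x)=2\kappa\varepsilon\sum_{j\ge0}\sinh\frac{(1-\alpha)^j(x+L)}\beta,$$

with $0^0=1$. Since $\sinh(sz)\le s\sinh z$ for $0\le s\le1$ and $z\ge0$,

$$0\le\psi(x)\le\frac\kappa\alpha e^{x/\beta}\le\theta.$$

A hit on a high table thus reduces its weight by at least $1-\theta$. A hit on a low table multiplies $x+L$ by $1-\alpha$ and so removes the first term of the series. Its weight falls by exactly $\kappa(e^{x/\beta}-\varepsilon^2e^{-x/\beta})$. Because $y_i\ge0$, we have $o_i\le e^{x_i/\beta}$, and hence

$$o_i\,\kappa\,(e^{x_i/\beta}-\varepsilon^2e^{-x_i/\beta})\ge\kappa(o_i^2-\varepsilon^2).$$

The profile $CC$ leaves a high table high and increases the weight of a low table by at most one. Playing $N$ does not change a table's weight.

Let $\Delta$ be the conditional expected change in the total weight of all tables of both firms. There are three cases.

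(i) If both tables in use are low, then
$$\Delta\le\nu\big(2o_1o_2-\kappa(o_1^2+o_2^2)+2\kappa\varepsilon^2\big)\le\nu\big(2\kappa\varepsilon^2-(\kappa-1)(o_1^2+o_2^2)\big).$$

(ii) If the table of firm $i$ is high and that of firm $j$ is low, then
$$\Delta\le\nu\big(o_io_j-(1-\theta)o_i-\kappa(o_j^2-\varepsilon^2)\big)\le\nu\big(\kappa\varepsilon^2-(1-2\theta)o_i-\kappa o_j^2\big).$$

(iii) If both are high, then $\Delta\le-(1-\theta)\nu(o_1+o_2)$.

In every case,

$$\Delta\le2\kappa\varepsilon^2\nu-(1-2\theta)\,\nu\sum_{i\text{ high}}o_i-(\kappa-1)\,\nu\sum_{i\text{ low}}o_i^2.$$

The total weight is bounded, so $\langle\Delta\rangle=0$. Together with $\langle\nu\rangle=f(NN)$, this proves the property. □

## Appendix C. Proof of Theorem 3

We keep the notation of Appendix B. The letter $K$ denotes positive constants that do not depend on $\beta$ and may change from line to line.

**Proof of Theorem 3.** If $G<2L$, the result follows from Theorem 2. So assume that $G\ge2L$. Then $\alpha>2/3$, and

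$$b=\alpha G-(1-\alpha)L>0.$$

Call a period an *A-period* if the preceding $m_1$ profiles were all $CC$. Call it a *B-period* if the preceding $m_1+1$ profiles were all $CC$. The B-periods are exactly the periods that immediately follow an A-period with outcome $CC$, and they are themselves A-periods.

Firm 1 uses a single table, denoted by $A$, in all A-periods and in no others. Since $m_2>m_1$, the state of firm 2 determines both whether a period is an A-period and whether it is a B-period. Write $f_B(a)$ for the frequency, among all periods, of B-periods with outcome $a$. For small $\beta$ the following two properties hold.

**Property 3.** $e^{g/\beta}f_B(NC)\le e^{-\alpha T/\beta}f_B(CN)+f_B(NN)$.

**Property 4.** $f_B(NN)\le K\big(f_B(NC)+e^{-(\alpha G+L)/\beta}\big)$.

Combining them with (B.1) and $T>G$ gives

$$e^{g/\beta}f_B(NC)\le Kf_B(NC)+Ke^{-(\alpha G+L)/\beta}.$$

For small $\beta$, the first term on the right can be absorbed on the left. Hence $f_B(NC)\le Ke^{-(g+\alpha G+L)/\beta}$. Since $o_1\le e^{G/\beta}$ and $(1-\alpha)G\le L-g$,

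$$f_B(CC)\le e^{G/\beta}f_B(NC)\le Ke^{((1-\alpha)G-g-L)/\beta}\le Ke^{-2g/\beta}.$$

By (B.1) and Property 4, the other three frequencies $f_B(a)$ also tend to zero. So B-periods have frequency $o(1)$.

Divide time into blocks of $m_1+1$ periods. A block contains at most $m_1$ occurrences of $CC$ unless it is followed by a B-period. Thus $f(CC)\le m_1/(m_1+1)+o(1)$. For $m_1=0$, this and (B.1) give $f(NN)\ge1-o(1)$. □

**Proof of Property 3.** Sum $e^{-x/\beta}-e^{-y/\beta}$ over the tables that firm 2 uses in B-periods. The sum is bounded and changes only in B-periods. With primes denoting updated values, its change in such a period is

$$\mathbf 1\{a_2=C\}\big(e^{-x_2'/\beta}-e^{-x_2/\beta}\big)-\mathbf 1\{a_2=N\}\big(e^{-y_2'/\beta}-e^{-y_2/\beta}\big),$$

where $a_2$ is the action of firm 2. By (1), the variables $\mathbf 1\{a_2=C\}e^{-x_2/\beta}$ and $\mathbf 1\{a_2=N\}e^{-y_2/\beta}$ have the same conditional expectation, namely $1/(e^{x_2/\beta}+e^{y_2/\beta})$. Averaging therefore yields

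$$\big\langle\mathbf 1\{\text{B-period},\,a_2=C\}\,e^{-x_2'/\beta}\big\rangle=\big\langle\mathbf 1\{\text{B-period},\,a_2=N\}\,e^{-y_2'/\beta}\big\rangle.$$

After $NC$ we have $x_2'\le-g$. After $CN$ we have $y_2'\ge\alpha T$, and after $NN$ we have $y_2'\ge0$. The property follows. □

**Proof of Property 4.** Almost surely $A$ is hit at some time. We discard the periods up to that time, which does not affect averages.

An *opening* is an A-period in which $A$ is low and $CC$ is played. It starts a *spell*, which consists of the subsequent A-periods up to and including the next one with outcome $CN$. Until that last update, $x_1$ is nondecreasing and at least $b$. Every B-period belongs to a spell.

A period of a spell is *early* if firm 1 has not played $N$ in any previous period of the spell, and *late* otherwise. Early periods are B-periods. Let $f_e(a)$ and $f_l(a)$ be the frequencies of early and late periods with outcome $a$, and put

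$$F=f_e(NC)+f_e(NN).$$

A spell that has late periods contributes exactly one period to $F$, and that period precedes them. In particular, $f_l(CN)\le F$. We make three observations.

(i) *We have $f_e(NN)\le4e^{-(\alpha G+L)/\beta}$.*

Comparing the conditional probabilities of $NN$ and $CN$ gives

$$f_e(NN)=\big\langle\mathbf 1\{\text{early},\,CN\}\,e^{(y_1-x_1)/\beta}\big\rangle.$$

Each spell contributes at most one term. At that moment, $y_1$ still has the value it had at the opening, and $x_1$ is at least the value it received there. Writing $x_1^+=(1-\alpha)x_1+\alpha G$, we obtain

$$f_e(NN)\le\big\langle\mathbf 1\{\text{opening}\}\,e^{(y_1-x_1^+)/\beta}\big\rangle=\big\langle\mathbf 1\{\text{A-period},\,A\text{ low}\}\,\nu o_2\,e^{(x_1-x_1^+)/\beta}\big\rangle.$$

When $A$ is low, $x_1^+-x_1\ge\alpha G$. So the right side is at most $e^{-\alpha G/\beta}f(NC)$, and (B.1) applies.

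(ii) *We have $f_l(NC)\le(4^{m_2}+1)F+\theta f_l(NN)$.*

Late periods with outcome $NC$ in which firm 2 uses a low table have frequency at most $\theta f_l(NN)$, since then $o_2\le\theta$. Every other late $NC$ turns a high table of firm 2 into a low one.

Firm 2 has at most $4^{m_2}$ tables for A-periods, and they do not change in other periods. Within one spell, the number of these other late $NC$ outcomes is therefore at most $4^{m_2}$ plus the number of late $CC$ outcomes in which firm 2 uses a low table. The latter outcomes have frequency at most $\theta f_l(CN)\le F$.

(iii) *We have $f_l(NN)\le F+\dfrac T{\alpha b}\big(F+f_l(NC)\big)$.*

If $y_1\le b$ in a late period, then $o_1\ge1$. So late $NN$ outcomes with $y_1\le b$ have frequency at most $f_l(CN)\le F$. Every other late $NN$ lowers $y_1$ by more than $\alpha b$. The value $y_1$ lies in $[0,T]$ and rises only after $NC$, by at most $T$. Within one spell, the number of these other outcomes is therefore at most $T(1+j)/(\alpha b)$, where $j$ is the number of late $NC$ outcomes in the spell.

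Since $\theta\to0$, observations (ii) and (iii) give $f_l(NN)\le KF$ for small $\beta$. Consequently,

$$f_B(NN)\le f_e(NN)+f_l(NN)\le K\big(f_B(NC)+f_e(NN)\big),$$

and (i) completes the proof. □

## Appendix D. Proof of Theorem 4

**Proof of Theorem 4.** If $q_C=q_M$, then (3) gives $G=n\delta^2$, $L=\delta^2$, and $c_n-c_{n-1}=\delta(1-\delta)$. Condition (6) becomes

$$\alpha<\frac{(n-1)\delta}{1-\delta}=\frac{(n-1)^2}{n+1},$$

which proves the last assertion.

For the construction, put

$$\Gamma=(1-\alpha)c_n+\alpha c_{n-1},\quad\lambda=\min(L,\Gamma-L),\quad J=\Big\lfloor\frac L{\alpha G}\Big\rfloor+1,\quad\eta=\frac\lambda{2J+8}.$$

Then $G-L\ge\lambda>0$ and $\eta<\min(L,\alpha G)$. Choose an integer $r\ge1$ with $(1-\alpha)^r(T+L)\le\eta$. Thus $r$ successive updates of a value with the same payoff bring it within $\eta$ of that payoff. Put $H=n^2r(T+L)$, and choose an integer $M\ge n+4nH/\lambda$. As before, $K$ denotes positive constants that do not depend on $\beta$, and $\beta$ is small.

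Each firm has $2M$ states, and hence $2M$ tables. We call $M$ of them *C-tables* and the others *N-tables*. All of them follow (1) and (2). A C-table is *sound* if $x\ge G-\eta$ and $y\le\eta$. An N-table is sound if $x\le-L+\eta$.

All firms run the same automaton, and each firm's state is the table that the automaton assigns to it. The automaton does not observe Q-values. It keeps a set of *marked* tables, of size $z$, and initially all tables are marked. Whenever an operation ends, it starts one of the following three, according to $z$.

*Production ($z=0$).* Each firm uses its first C-table until some firm plays $N$. These $n$ tables are then marked.

*Restart ($z\ge M$).* For $j=1,\ldots,M$ in turn, two steps are carried out.

1. The firms use their $j$th C-tables until they have played $r$ consecutive periods of all $N$, immediately followed by $r$ periods of all $C$.
2. They use their $j$th N-tables until they have played a block of $nr$ periods in which firm 1 alone plays $C$ for $r$ periods, then firm 2 alone, and so on.

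All marks are then removed.

*Repair ($0<z<M$).* A fixed rule selects a marked table $X$, belonging to firm $i$, say. It also selects an unmarked C-table of every firm, called a *helper*, and an unmarked N-table of every firm other than $i$. These exist because $z<M$. A repair uses three kinds of periods:

- In a *drill*, firm $i$ uses $X$ and the other firms use the selected N-tables.
- In a *test*, firm $i$ uses $X$ and the other firms use their helpers.
- In a *recovery period*, all firms use their helpers.

An *accident* occurs if a helper plays $N$, or if two or more firms play $C$ in a drill. An accident overrides all other rules: the repair ends at once, $X$ stays marked, and the other $2n-1$ selected tables are marked. A *success* ends the repair and removes the mark from $X$. An *abandonment* ends it without changing any marks.

The first stage of a repair consists of drills until $X$ has played $C$ a total of $r$ times. If $X$ is an N-table, this is a success. If $X$ is a C-table, a second stage follows, which consists of rounds of the following form.

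1. Play $r$ drills. If $X$ plays $C$, abandon the repair at once. If another firm has played $C$ during these drills, end the round after them.
2. Otherwise, play tests until $X$ plays $N$ or has played $C$ in $r$ consecutive tests. The latter is a success.
3. If $X$ played $N$ in a test, play $r$ recovery periods and end the round.

The repair is also abandoned at the end of the $J$th round in which $X$ has played $C$ in a test.

These rules use only marks and bounded counters, so they define a finite automaton that does not depend on $\beta$. We need three of its properties. All bounds are conditional on the history at the start of the operation.

**Property 5.** *Between operations, every unmarked table is sound. During a repair, up to any accident, the selected N-tables are sound and the helpers satisfy $x-y\ge\Gamma-2\eta$.*

**Property 6.** *The expected length of a restart is at most $Ke^{H/\beta}$, and that of a repair is at most $Ke^{(L+\eta)/\beta}$.*

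**Property 7.** *A repair ends in an accident with probability $p_a\le Ke^{-(\lambda-3\eta)/\beta}$, and in a success with probability $p_s\ge K^{-1}e^{-(J+1)\eta/\beta}$.*

Call the time between two production operations a *break*. A break starts with $z=n$. A success lowers $z$ by one, and an accident raises it by $2n-1$. Since $(J+4)\eta=\lambda/2$, Property 7 gives $p_a\le Ke^{-\lambda/(2\beta)}p_s$. The expected change in $z$ per repair is therefore at most $-p_s/2$. By optional stopping, the expected number of repairs in a break is at most $Ke^{(J+1)\eta/\beta}$.

Let $\omega=e^{\lambda/(4n\beta)}$, so that $p_a\le K\omega^{-2n}p_s$. The expected relative change in $\omega^z$ during a repair is at most

$$-p_s(1-\omega^{-1})+p_a\omega^{2n-1}\le-p_s\big(1-(1+K)\omega^{-1}\big)\le0.$$

Thus $\omega^z$ is a supermartingale over successive repairs. The probability that a break contains a restart is at most $\omega^{n-M}\le e^{-H/\beta}$. By Property 6, the conditional expected length of a break is at most $Ke^{(L+(J+2)\eta)/\beta}$.

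For fixed $\beta$, the lengths of breaks have uniformly geometric tails. Indeed, the automaton is finite, production can be reached from each of its reachable states, and every profile has probability bounded away from zero. By the martingale strong law, the long-run average length of a break almost surely obeys the same bound as its conditional expectation.

During production, the tables in use remain sound until some firm plays $N$. So production ends with probability at most $ne^{-(G-2\eta)/\beta}$ per period, and this almost surely bounds the frequency with which breaks begin. Apart from the initial restart, all firms play $C$ except in breaks and in the periods that trigger them. These exceptional periods have upper frequency at most

$$Ke^{-(G-L-(J+4)\eta)/\beta}\le Ke^{-\lambda/(2\beta)}.\qquad\square$$

**Proof of Property 5.** Whenever the mark of a C-table is removed, its last $2r$ uses were $r$ periods of all $N$ followed by $r$ periods of all $C$. Whenever the mark of an N-table is removed, its last $r$ plays of $C$ each paid $-L$. In both cases the table is sound, by the choice of $r$. The tables used in production are marked when it ends.

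Consider a repair before any accident. A selected N-table plays $C$ only alone, so its value $x$ does not increase. A helper never plays $N$, so it keeps $y\le\eta$. It earns $G$ except when $X$ plays $N$ in a test, in which case it earns $c_{n-1}$. Its value $x$ is then at least

$$(1-\alpha)(G-\eta)+\alpha c_{n-1}\ge\Gamma-\eta.$$

The $r$ recovery periods restore $x\ge G-\eta$ before the round ends. Hence all auxiliary tables are sound at a success or an abandonment. After an accident they are marked. □

**Proof of Property 6.** Every profile has probability at least $2^{-n}e^{-n(T+L)/\beta}$. Each of the $2M$ steps of a restart waits for a pattern of length at most $nr$. This gives the first bound.

A sound N-table plays $N$ with probability at least $1/2$. Consider $r$ scheduled drills. With probability at least $2^{-nr}$, the N-tables play $N$ until either $X$ has played $C$ or the drills are over. If $X$ too has played $N$ throughout, it has $y\le\eta$, and it plays $C$ in the next period with probability at least $\frac12e^{-(L+\eta)/\beta}$.

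It follows that $X$ plays $C$ with conditional probability at least $K^{-1}e^{-(L+\eta)/\beta}$ in each block of $r+1$ periods of the first stage, and in each round of the second stage. The repair ends after at most $r$ such blocks and $J$ such rounds in which $X$ plays $C$. A round has at most $3r$ periods, so the second bound follows. □

**Proof of Property 7.** There are three sources of accidents, and Property 5 bounds each of them.

- In a given period, some helper plays $N$ with probability at most $ne^{-(\Gamma-2\eta)/\beta}$.
- In a given drill, two N-tables play $C$ with probability at most $n^2e^{-2(L-\eta)/\beta}$.
- Given that $X$ plays $C$ in a drill, some N-table does so too with probability at most $ne^{-(L-\eta)/\beta}$.

Multiply the first two bounds by the expected length of a repair. For the third, note that $X$ plays $C$ in at most $r+1$ drills. This gives

$$p_a\le K\big(e^{-(\Gamma-L-3\eta)/\beta}+e^{-(L-3\eta)/\beta}+e^{-(L-\eta)/\beta}\big)\le Ke^{-(\lambda-3\eta)/\beta}.$$

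Since $\lambda-3\eta>(J+1)\eta$, it now suffices to prove the stated lower bound for $p_s+p_a$. If $X$ is an N-table, this sum is one. So let $X$ be a C-table with values $(x,y)$. If the first stage ends without an accident, the second stage starts with $x\le-L+\eta<0$.

Consider a round that starts with $x\le0$. The probability that $X$ plays $C$ in one of its drills is at most $re^{x/\beta}$. The probability that all firms play $N$ in every drill and that $X$ then plays $C$ in the first test is at least $2^{-nr-1}e^{(x-\eta)/\beta}$. The second probability is thus at least $K^{-1}e^{-\eta/\beta}$ times the first. Rounds in which $X$ does not play $C$ leave $x$ unchanged. Summing over rounds, with probability at least $K^{-1}e^{-\eta/\beta}$, either an accident occurs or $X$ plays $C$ in a test, before $X$ plays $C$ in a drill.

While $x\le0$, each play of $C$ in a test without an accident raises $x$ by at least $\alpha G$. Since $J\alpha G>L$, at most $J$ such plays make $x$ positive, and this happens before the limit of $J$ rounds forces an abandonment. So with probability at least $K^{-1}e^{-J\eta/\beta}$, either the repair ends in an accident or a success, or $x$ becomes positive during a sequence of tests.

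In the last case $y\le\eta$, so $X$ plays $C$ in the next test with probability at least $\frac12e^{-\eta/\beta}$. Barring an accident, it then has $x\ge\alpha G>y$, and it plays $C$ in each further test with probability at least $1/2$. The tests therefore end in a success or an accident with probability at least $2^{-r}e^{-\eta/\beta}$. Hence $p_s+p_a\ge K^{-1}e^{-(J+1)\eta/\beta}$. □
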